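# APPROXIMATE SUBDIFFERENTIALS AND SPACES OF FUNCTIONS WITHOUT CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Call a normed space of continuous functions on an open subset of $R^n$ *noncritical* if, for some $c>0$, all approximate subgradients of each member $f$ have length at least $c\|f\|$. A noncritical space of Lipschitz functions has dimension at most $n$. We prove that for $n\le2$ this bound holds for arbitrary continuous functions. For $n\ge3$, in contrast, every separable Banach space is isometric to a subspace of $C([-1,1]^n)$ which is noncritical on the open cube. Any $c<1$ can be achieved there, and no $c>1$.

For $n\ge3$ we also obtain an infinite dimensional noncritical space of functions that are Hölder of every order below $1/2$, whereas an order $\alpha>1/2$ bounds the dimension by $n/\alpha$. Finally, for $n\ge 3$, a continuous map of the cube into $R^m$ is a uniform limit of maps whose components form a basis of a noncritical space if and only if all linear combinations of its components obey the maximum principle.

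**Introduction.** A smooth map $F$ is a submersion exactly when none of the functions $y\circ F=\langle y,F(\cdot)\rangle$, $y\ne0$, has a critical point. Ioffe [**4**, Corollary 8.2] carried this test over to Lipschitz maps $F:R^n\to R^m$: if $0\notin\partial_a(y\circ F)(z)$ for every $y\neq0$, then $F$ is open near $z$. For Lipschitz maps his hypothesis is equivalent, by compactness, to the existence of $c>0$ and a neighborhood $\Omega$ of $z$ such that

$$|x^*|\ge c|y|\qquad\text{for all } y\in R^m,\ x\in\Omega,\ x^*\in\partial_a(y\circ F)(x). \tag{0.1}$$

A Lipschitz map cannot raise dimension, so (0.1) forces $m\le n$.

Condition (0.1) makes sense for any continuous map, and much of the calculus in [**4**] is developed for such maps. We ask what becomes of the bound $m\le n$ in that generality. It survives on the line and in the plane. From three variables on there is no bound at all, and the maximum principle is the only obstruction to removing the critical points of all the functions $y\circ F$ by one small perturbation of $F$.

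The closest earlier work known to us is of three kinds.

First, the coderivative version of (0.1) characterizes openness at a linear rate with no Lipschitz assumption [**4**, **6**]; see also [**5**]. The scalarization formula [**4**, Proposition 8] identifies the two versions for Lipschitz maps, but gives only an inclusion for continuous ones.

Second, open maps can raise dimension, as we know from the work of Keldysh, Anderson, Wilson [**10**] and Walsh [**9**]. Those theorems give no estimate of subgradients. Moreover, a map of an $n$-cube onto an $m$-cube has Hölder order at most $n/m$, a value recently shown to be attained [**1**, **8**]. The order of our maps does not depend on $m$. From the topological constructions we borrow the idea of interlacing many disjoint connected sets in dimension three.

Third, Rodríguez-Piazza [**7**] strengthened the Banach–Mazur theorem [**2**] by realizing every separable Banach space as a space of functions that are, apart from zero, nowhere differentiable. Theorem 2 below is a strengthening of the same kind, with a uniform lower bound on subgradients.

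The paper is arranged as follows.

§1. The definition.

§2. Hölder orders above one half. (These two sections are preliminary. They use known arguments and give the bound $m\le n/\alpha$ for $\alpha>1/2$.)

§3. The line and the plane. (Theorem 1 says that $m\le n$ for continuous maps satisfying (0.1) if $n\le2$. With three functions in the plane, every point would be a saddle of some combination, while (0.1) confines the saddles to a null set.)

§4. Schemes and their refinement.

§5. The embedding theorem. (Theorem 2 is the result on separable Banach spaces, for $n\ge3$. The construction divides oscillations by $b$ at the cost of dividing the mesh by roughly $b^2$, the time a random walk needs to travel $b$ steps. This is where the order $1/2$ comes from.)

§6. The approximation theorem. (Theorem 3 describes, for $n\ge3$, the uniform closure of the maps satisfying (0.1).)

§7. Application to surjection theorems and multiplier rules.

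Our upper bounds assume that $c$ is independent of $y$. We claim nothing about the Hölder order $1/2$ itself.

All spaces are real. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $B(x,t)$ for the closed Euclidean ball. The set $\Omega\subset R^n$ is open and nonempty, $Q=[-1,1]^n$, and $C(Q)$ has the supremum norm. The letter $C$ alone denotes constants depending only on $n$.

**1. The definition.** Let $f$ be continuous on $\Omega$. The Dini subdifferential $\partial^-f(x)$ consists of the vectors $x^*$ such that

$$f(u)\ge f(x)+\langle x^*,u-x\rangle-o(|u-x|)$$

(see [**4**, Lemma 1]). The approximate subdifferential is $\partial_af(x)=\limsup_{u\to x}\partial^-f(u)$.

DEFINITION 1. A normed space $V$ of continuous functions is *noncritical on $\Omega$ with rate $c>0$* if $|x^*|\ge c\|f\|$ for all $f\in V$, $x\in\Omega$ and $x^*\in\partial_af(x)$. A continuous map $F$ into $R^m$ is *noncritical on $\Omega$* if (0.1) holds for some $c>0$. For functions and maps defined on $Q$ we always take $\Omega=\operatorname{int}Q$.

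Any $m$ linearly independent members of a noncritical space are the components of a noncritical map. The following is a form of the decrease principle (cf. [**3**]).

PROPOSITION 1. *Let $f$ be continuous on $\Omega$ and $k>0$. All approximate subgradients of $f$ on $\Omega$ have length at least $k$ if and only if $\min_{B(x,t)}f\le f(x)-kt$ whenever $B(x,t)\subset\Omega$.*

PROOF. Assume the inequality. Letting $t\to0$ shows that Dini subgradients have length at least $k$, and so do their limits.

If the inequality fails, then $\min_{B(x,t)}f>f(x)-k't$ for some $0<k'<k$. For small $\sigma>0$ the function $f(u)+k'(|u-x|^2+\sigma^2)^{1/2}$ is smaller at $x$ than on the boundary of the ball. At an interior minimum point of this function, $f$ has a Dini subgradient of length at most $k'$. Q.E.D.

Since $V=-V$, the space $V$ is noncritical with rate $c$ if and only if

$$\max_{B(x,t)}f\ge f(x)+ct\|f\|\qquad\text{whenever } f\in V,\ B(x,t)\subset\Omega. \tag{1.1}$$

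**2. Hölder orders above one half.** The proof of [**4**, Theorem 8] tolerates a remainder of second order in $F$.

PROPOSITION 2. *If $F:\Omega\to R^m$ is noncritical and locally Hölder of order $\alpha\in(1/2,1]$, then $F$ is open and $m\le n/\alpha$.*

PROOF. Let $0<k<c$, $B(z,t)\subset\Omega$ and $|w-F(z)|<kt$. For small $\sigma>0$, the function $|F(x)-w|+k(|x-z|^2+\sigma^2)^{1/2}$ attains its minimum over $B(z,t)$ at an interior point $u$. Suppose that $F(u)\ne w$, and set $y=(F(u)-w)/|F(u)-w|$. Then

$$|F(x)-w|=|F(u)-w|+\langle y,F(x)-F(u)\rangle+O(|x-u|^{2\alpha}).$$

As $2\alpha>1$, the function $y\circ F$ has a Dini subgradient at $u$ of length at most $k$, contrary to (0.1). Hence $F(u)=w$, and $F$ is open. Its image has Hausdorff dimension at most $n/\alpha$. Q.E.D.

**3. The line and the plane.**

THEOREM 1. *If $n\le2$, every noncritical space of continuous functions on $\Omega\subset R^n$ has dimension at most $n$.*

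For $n=1$, any two dimensional space contains a nonzero function with equal values at the ends of a segment in $\Omega$. This function or its negative has a local minimum, and the theorem follows.

For $n=2$ we argue by contradiction. Suppose that a continuous $F:\Omega\to R^3$ satisfies (0.1). Fix a closed disc $D\subset\Omega$ with boundary $\Gamma$, and a countable dense subset of $\Gamma$. A *frame* is a quadruple $(a_1,b_1,a_2,b_2)$ of distinct points of this subset, in cyclic order.

Let $x\in\operatorname{int}D$ and let $y$ belong to the unit sphere $S^2$. We call $(x,y)$ a *saddle* for the frame if $D$ contains a path from $a_1$ to $a_2$ whose points $u$ satisfy

$$\langle y,F(u)-F(x)\rangle\ge(c/2)|u-x|, \tag{3.1}$$

and a path from $b_1$ to $b_2$ whose points satisfy

$$\langle y,F(u)-F(x)\rangle\le-(c/2)|u-x|. \tag{3.2}$$

LEMMA 1. *For every $x\in\operatorname{int}D$ there is $y\in S^2$ such that $(x,y)$ is a saddle for some frame.*

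PROOF. For $y\in S^2$ consider the 1-Lipschitz paths $\gamma:[0,T]\to D$ such that

$$\gamma(0)=x,\qquad\gamma(T)\in\Gamma,\qquad\langle y,F(\gamma(t))-F(x)\rangle\ge ct\quad(0\le t\le T).$$

Let $A(y)$ be the set of their endpoints $\gamma(T)$.

Such paths exist. By Proposition 1 applied to $-y\circ F$, we can move from $x$ in steps of length at most $\sigma$, each increasing $y\circ F$ by at least $c\sigma$, until we leave $D$. Allot time $\sigma$ to each step. The total time stays bounded as $\sigma\to0$, because $F$ is bounded near $D$, and the Arzelà–Ascoli theorem gives a path as required. The same compactness argument shows that the graph of $A$ is compact. The sets $A(y)$ and $A(-y)$ are disjoint, since $\langle y,F-F(x)\rangle$ is positive on the first and negative on the second.

We claim that their convex hulls meet for some $y$. Otherwise each of the convex cones

$$W(y)=\{v\in R^2\mid\langle v,a-b\rangle>0\ \text{ for all } a\in A(y),\ b\in A(-y)\}$$

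is nonempty. A vector in $W(y)$ belongs to $W(y')$ for all $y'$ near $y$, so a partition of unity gives a continuous selection $v(y)\in W(y)$. Since $W(-y)=-W(y)$, the vector $v(y)-v(-y)$ lies in $W(y)$ and is never zero. This contradicts the Borsuk–Ulam theorem.

Take $y$ as in the claim. If the compact set $A(-y)$ lay in one component of $\Gamma\setminus A(y)$, the two sets would lie in disjoint closed arcs, whose convex hulls are disjoint. Hence there are $a_1,a_2\in A(y)$ and $b_1,b_2\in A(-y)$ alternating around $\Gamma$. Joining the corresponding paths at $x$ gives (3.1) and (3.2) with $c$ in place of $c/2$. By continuity, we can prolong the paths by short arcs of $\Gamma$ to the points of a frame, keeping (3.1) and (3.2). Q.E.D.

PROOF OF THEOREM 1 FOR $n=2$. Let $(x,y)$ and $(x',y')$ be saddles for the same frame. Any path in $D$ from $a_1$ to $a_2$ meets any path in $D$ from $b_1$ to $b_2$. So there is a point $u$ satisfying (3.1) for $(x,y)$ and (3.2) for $(x',y')$. There is also a point $u'$ satisfying (3.2) for $(x,y)$ and (3.1) for $(x',y')$. Adding the four inequalities with the appropriate signs, we get

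$$\begin{aligned}\langle y-y',F(u)-F(u')\rangle&\ge(c/2)\big(|u-x|+|u'-x|+|u-x'|+|u'-x'|\big)\\&\ge c\max\{|x-x'|,\ |u-u'|\}.\end{aligned} \tag{3.3}$$

Let $\mu$ be the modulus of continuity of $F$ on $D$, and let $d=\operatorname{diam}F(D)$. If $|y-y'|\le r$, then (3.3) gives first $|u-u'|\le rd/c$, and then

$$|x-x'|\le c^{-1}r\,\mu(rd/c).$$

The sphere $S^2$ is covered by $O(r^{-2})$ sets of diameter at most $r$. Therefore the points $x$ occurring in saddles for the given frame form a set of outer area $O(\mu(rd/c)^2)$. Letting $r\to0$, we see that this set is null. There are only countably many frames, which contradicts Lemma 1. Q.E.D.

**4. Schemes and their refinement.** From now on $n\ge3$. We shall replace (1.1) by a condition on a grid, allow several values at each vertex, and then draw these values together.

Let $\Delta$ be the Cantor set or a finite set. Put $E=C(\Delta)$ and $\nu(e)=\|e\|$. For a finite partition $\mathcal P$ of $\Delta$ into nonempty clopen sets, called atoms, let $E_{\mathcal P}$ consist of the functions constant on the atoms. A *$\mathcal P$-state* is a function on $E$ of the form

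$$s(e)=\sum_{A\in\mathcal P}\Big(\lambda_A\max_Ae+\mu_A\max_A(-e)\Big),\qquad\lambda_A,\mu_A\ge0.$$

The $\mathcal P$-states form a convex cone, and each of them is linear on $E_{\mathcal P}$.

Say that $\mathcal P'$ *follows* $\mathcal P$ if it equals $\mathcal P$ or results from cutting one atom in two. In that case we have the following *splitting rule*: if $s$ is a $\mathcal P$-state and $\rho\ge0$, then $s+\rho\nu$ is the maximum of at most $8|\mathcal P'|$ $\mathcal P'$-states $s'$, each satisfying

$$|s'(e)-s(e)|\le\rho\|e\|\qquad(e\in E_{\mathcal P}). \tag{4.1}$$

Indeed, each of the two terms of $s$ belonging to the cut atom is a maximum of two terms, and $\nu$ is the maximum of the $2|\mathcal P'|$ functions $\max_A(\pm e)$, $A\in\mathcal P'$.

Divide $Q$ into $N^n$ cubes of side $\delta=2/N$. Two vertices of a grid are *neighbors* if they are the ends of an edge. Paths and connectedness in grids refer to this relation.

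DEFINITION 2. A *$\mathcal P$-scheme* of mesh $\delta$, size $J$ and rate $c>0$ assigns $\mathcal P$-states $s_{x,1},\dots,s_{x,J}$, not necessarily distinct, to each vertex $x$. It is required that $h_x=\max_js_{x,j}$ satisfy

$$\max\{h_{x'}(e)\mid x'\text{ is a neighbor of }x\}\ge h_x(e)+c\delta\|e\| \tag{4.2}$$

for all vertices $x\in\operatorname{int}Q$ and all $e\in E$.

The *spread* $\omega(e)$ of the scheme is the largest value of $|s(e)-s'(e)|$ for states $s,s'$ at equal or neighboring vertices. The scheme *has height $M$* if $h_x\le M\nu$ for all $x$ and the maximum of the $h_x$ over the boundary vertices equals $M\nu$.

The assumption $n\ge3$ enters only through the next lemma.

LEMMA 2. *For every $P\ge1$, the grid $\{0,\dots,P+1\}^n$ can be colored with colors $0,\dots,P-1$ so that*

(i) *each color class is connected;*

(ii) *any two distinct colors occur at some pair of neighbors;*

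(iii) *the $n$ coordinate lines through $(p,\dots,p)$ have color $p$.*

PROOF. Give color $p$ to these $n$ lines and to the two sets

$$\{u\mid u_1=p,\ u_3=P\},\qquad\{u\mid u_2=p,\ u_3=P+1\}.$$

Lines with different values of $p$ are disjoint because $n\ge3$. Each displayed set is connected, meets a line of its own color, and meets no line or displayed set of another color. The neighbors $(p,q,P,0,\dots,0)$ and $(p,q,P+1,0,\dots,0)$ have colors $p$ and $q$. Color the remaining points one at a time, each with the color of an already colored neighbor. Q.E.D.

LEMMA 3. *Consider a $\mathcal P$-scheme of mesh $\delta$, size $J$ and rate $c$, and let $\mathcal P'$ follow $\mathcal P$. For integers $b\ge2$ and $K\ge1$ set*

$$L=3^nJ+2,\qquad\Lambda=4KL^nb^2.$$

*Then there is a $\mathcal P'$-scheme of mesh $\delta'\in[\delta/(2\Lambda),\delta/\Lambda]$, size $24n|\mathcal P'|J$ and rate $c'=c/(1+1/K)$ with the following properties.*

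(a) *Its spread satisfies $\omega'(e)\le C(\omega(e)/b+c\delta\|e\|)$ for $e\in E_{\mathcal P}$.*

(b) *If $s$ is an old state at $x$, $s'$ is a new state at $x'$ and $|x-x'|_\infty\le\delta$, then $|s'(e)-s(e)|\le C(\omega(e)+c\delta\|e\|)$ for $e\in E_{\mathcal P}$.*

(c) *If the old scheme has height $M$, the new one has a height $M'\in[M,M+Cc\delta]$.*

PROOF. *Step 1: the new grid.* Index the old vertices by $i\in\{0,\dots,N\}^n$. Set $N'=N\Lambda+(L-1)b$ and $\delta'=2/N'$, and index the new vertices by $z\in\{0,\dots,N'\}^n$.

Define a continuous function $\theta$ on $[0,N']$ as follows. It vanishes at $0$, is constant on each of the intervals

$$[k\Lambda+(L-1)b,\ (k+1)\Lambda-b],\qquad k=0,\dots,N-1,$$

and has slope $1/b$ elsewhere. We apply $\theta$ to vectors coordinatewise. Then

$$\theta(i\Lambda+bu)=iL+u\qquad\text{for } u\in\{0,\dots,L-1\}^n.$$

The cube $i\Lambda+[0,(L-1)b]^n$ will be called *block $i$*. A new vertex $z$ is a *node* if $\theta(z)$ has integer coordinates.

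Color $\{0,\dots,L-1\}^n$ by Lemma 2 with $P=3^nJ$, and identify the colors with the pairs $(a,j)\in(Z/3Z)^n\times\{1,\dots,J\}$. The node $i\Lambda+bu$ receives the color of $u$. If this color is $(a,j)$, let $i'$ be the unique point of $Z^n$ with $i'\equiv a\pmod3$ and $|i'-i|_\infty\le1$. Put

$$G(iL+u)=\begin{cases}s_{i',j}&\text{if } i' \text{ is an old vertex},\\ s_{i,1}&\text{otherwise.}\end{cases}$$

Extend $G$ to each unit cube so that it is affine in every variable separately, and set $g(z)=G(\theta(z))$. Each $g(z)$ is a convex combination of old states, hence a $\mathcal P$-state.

The values of $G$ at neighboring integer points are states at old vertices at most $3n$ steps apart. Consequently

$$|g(z)(e)-g(z')(e)|\le3n\,\omega(e)/b\qquad\text{for neighbors } z,z'. \tag{4.3}$$

*Step 2: level paths.* Call a path in the new grid *level* if $g$ is constant along it. Put $\ell=L^nb$ and $z(i,p)=i\Lambda+b(p,\dots,p)$. The definition of $\theta$ and Lemma 2 give four facts.

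1. Every node is joined to a node of some block by a level path of at most $n\Lambda$ steps. (Move each coordinate to the left end of its interval of constancy.)
2. Two nodes of the same color in the same block are joined by a simple level path of at most $\ell$ steps, composed of segments between consecutive nodes of that color.
3. Let $i'$ be an old vertex and $p=(i'\bmod3,\,j)$. If $i_1,i_2$ are old neighbors with $|i_1-i'|_\infty\le1$ and $|i_2-i'|_\infty\le1$, the straight path from $z(i_1,p)$ to $z(i_2,p)$ is level and has $\Lambda$ steps.
4. If $i$ is an old boundary vertex, then for every $p$ a straight level path of at most $\ell$ steps joins $z(i,p)$ to the boundary of the new grid.

The *hub* of $(i,j)$ is the node $z(i,p)$ with $p=(i\bmod3,\,j)$. There $g=s_{i,j}$. By a *terminal* we mean a new boundary vertex, or the hub of a pair $(i,j)$ with $i$ interior.

Let $\tau_1(z)\in[0,\infty]$ be the least number of steps in a level path from $z$ to a terminal. By facts 1–4, with fact 3 used at most $n$ times, we have $\tau_1\le2n\Lambda+2\ell$ at all nodes.

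*Step 3: ascent away from the terminals.* For a new vertex $z$ let $I(z)=\{r\mid\theta(z_r)\notin Z\}$. If $r\in I(z)$, then $z_r$ lies inside an interval of length $b$ on which $\theta$ passes from one integer to the next. Let $t_r\in\{1,\dots,b-1\}$ be its distance from the left end.

Moving all these coordinates to ends of their intervals produces $2^{|I(z)|}$ nodes. Interpolate $\tau_1$ from these nodes to $z$, affinely in each of the variables, and add

$$\sum_{r\in I(z)}t_r(b-t_r).$$

Call the result $\tau_2(z)$. (The number $t(b-t)$ is the mean exit time of a simple random walk from $(0,b)$.) At nodes $\tau_2=\tau_1$. If $r\in I(z)$ and $z^\pm$ are the neighbors of $z$ in the $r$th direction, then

$$\tfrac12\big(g(z^+)+g(z^-)\big)=g(z),\qquad\tfrac12\big(\tau_2(z^+)+\tau_2(z^-)\big)=\tau_2(z)-1. \tag{4.4}$$

Set $\tau=\min\{\tau_1,\tau_2\}$. This function vanishes at terminals, and $0\le\tau\le(2n+1)\Lambda$. With $R=(2n+2)\Lambda$, place at each new vertex $z$ the functional

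$$v_z=g(z)+c'\delta'(R-\tau(z))\nu.$$

If $z$ is not a terminal, then for each $e\in E$ it has a neighbor $z'$ with

$$v_{z'}(e)\ge v_z(e)+c'\delta'\|e\|. \tag{4.5}$$

Indeed, if $\tau(z)=\tau_1(z)$, take the next vertex on a shortest level path to a terminal. Otherwise $z$ is not a node and $\tau(z)=\tau_2(z)$. Then one of $z^\pm$ will do, by (4.4) and the inequality $\tau\le\tau_2$.

*Step 4: ascent from the hubs.* Let $i$ be an interior old vertex and $i'$ one of its neighbors. Take any $j,j'$ and write $s=s_{i,j}$, $s'=s_{i',j'}$. By Lemma 2(ii), block $i$ contains nodes $w,w'$, at distance $b$ along a coordinate line, with colors $(i\bmod3,\,j)$ and $(i'\bmod3,\,j')$. We have

$$g(w)=s,\qquad g(w')=s',\qquad\tau_1(w)\le\ell,\qquad\tau_1(w')\le\Lambda+2\ell.$$

Go from the hub of $(i,j)$ to $w$ as in fact 2, and then make one step toward $w'$. Denote this path by $z^0,\dots,z^q$. Then $1\le q\le\ell+1$, $g(z^t)=s$ for $t<q$, and

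$$g(z^q)=s+\frac{s'-s}{b},\qquad\tau(z^q)+q\le\Big(\frac\Lambda b+2\ell+b-1\Big)+\ell+1\le\frac\Lambda b\Big(1+\frac1K\Big). \tag{4.6}$$

Here we used $\tau\le\tau_2$ and $4\ell=\Lambda/(Kb)$.

For $0\le t<q$ place at $z^t$ the *auxiliary* functional

$$v_{z^q}-c'\delta'(q-t)\nu.$$

Do this for all $i,j,i',j'$. Each auxiliary functional is exceeded by exactly $c'\delta'\nu$ by a functional at the next vertex of its path. Apart from their last vertices, paths starting at different hubs are disjoint. Hence no vertex receives more than $2nJ$ auxiliary functionals.

Now fix $(i,j)$ and $e$. By (4.2) we can choose $(i',j')$ with $s'(e)\ge s(e)+c\delta\|e\|$. By (4.6), the value at $e$ of the corresponding auxiliary functional at the hub $z^0$, minus $v_{z^0}(e)$, is at least

$$\frac1b\Big(c\delta-c'\delta'\Lambda\Big(1+\frac1K\Big)\Big)\|e\|\ge0.$$

Thus at such a hub the largest value at $e$ is always attained by an auxiliary functional. Together with (4.5), this shows that the maxima $h'_z$ of the functionals placed at $z$ satisfy (4.2) with $c'$ and $\delta'$.

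*Step 5: the new states.* Every functional placed at $z$ has the form $\tilde s+\rho\nu$, where $\tilde s$ is a convex combination of old states and

$$|\tilde s(e)-g(z)(e)|\le\omega(e)/b,\qquad0\le\rho\le c'\delta'R\le(2n+2)c\delta. \tag{4.7}$$

Apply the splitting rule to each of them. This leaves $h'_z$ unchanged and gives at most $8|\mathcal P'|(2nJ+1)\le24n|\mathcal P'|J$ states at each vertex. Repeating states if necessary, we obtain the new scheme.

Property (a) follows from (4.1), (4.3) and (4.7).

For (b), let $i_r$ be the integer part of $z_r/\Lambda$. The points of $Q$ indexed by $z$ and $i$ differ by at most $\delta$ in each coordinate. Also, $g(z)$ is a convex combination of old states at vertices $i'$ with $|i'-i|_\infty\le2$. Now use (4.1) and (4.7).

For (c), put $M'=M+c'\delta'R$. By (4.7), $h'_z\le M'\nu$ for all $z$. By fact 4, each state $s$ at an old boundary vertex equals $g(z)$ for some new boundary vertex $z$, and there $v_z=s+c'\delta'R\nu$. So the new scheme has height $M'$. Q.E.D.

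**5. The embedding theorem.** We first iterate Lemma 3.

PROPOSITION 3. *Let $\mathcal P_1,\mathcal P_2,\dots$ be partitions, each following the preceding one, and let $E_0=\bigcup_kE_{\mathcal P_k}$. Given a $\mathcal P_1$-scheme of mesh $\delta$, rate $c$ and spread $\omega$, and a number $0<\bar c<c$, there is a linear map $T:E_0\to C(Q)$ with the following properties.*

(a) *Each $Te$ is Hölder of every order below $1/2$.*

(b) *$\max_{B(x,t)}Te\ge Te(x)+\bar ct\|e\|$ whenever $B(x,t)\subset\operatorname{int}Q$.*

(c) *If $e\in E_{\mathcal P_1}$ and $s$ is a state of the given scheme at a vertex nearest to $x$, then $|Te(x)-s(e)|\le C(\omega(e)+c\delta\|e\|)$.*

(d) *If the given scheme has height $M$, there is $\bar M\in[M,M+Cc\delta]$ such that $\|Te\|=\bar M\|e\|$ for all $e\in E_0$.*

PROOF. Let $C_0\ge2$ be an integer that serves as the constant in Lemma 3. Call the given scheme the first. Pass from the $k$th scheme to the next by Lemma 3, with

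$$b_k=C_02^{k^2},\qquad K_k=2^kK_0.$$

The integer $K_0$ is taken so large that all the rates exceed $\bar c$.

Since $|\mathcal P_k|=O(k)$, the sizes satisfy $\log J_k=O(k\log k)$. Therefore $\log_2\Lambda_k=2k^2+O(k\log k)$. Setting $\sigma_k=\prod_{j<k}2^{-j^2}$, we get

$$\delta_k=2^{-(2/3+o(1))k^3},\qquad\sigma_k=2^{-(1/3+o(1))k^3}. \tag{5.1}$$

Fix $e\in E_0$. As soon as $e\in E_{\mathcal P_k}$, Lemma 3(a) gives

$$\omega_{k+1}(e)\le2^{-k^2}\omega_k(e)+C_0c\delta_k\|e\|. \tag{5.2}$$

Divide by $\sigma_{k+1}$ and sum. The series $\sum\delta_k/\sigma_{k+1}$ converges by (5.1), so $\omega_k(e)=O(\sigma_k)$. Here and below the implied constants may depend on $e$ and on the initial data, but not on $k$ or $x$.

For $x\in Q$ choose a nearest vertex $x^k$ of the $k$th grid. Let $T_ke(x)$ be the value at $e$ of the first state of the $k$th scheme at $x^k$. By Lemma 3(b), for $e\in E_{\mathcal P_k}$,

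$$\sup_Q|T_{k+1}e-T_ke|\le C_0\big(\omega_k(e)+c\delta_k\|e\|\big). \tag{5.3}$$

Hence $T_ke$ converges uniformly to a function $Te$, with error $O(\sigma_k)$. The map $T$ is linear because $T_k$ is linear on $E_{\mathcal P_k}$.

If $\delta_{k+1}<|x-x'|\le\delta_k$, then

$$|Te(x)-Te(x')|\le2n\,\omega_k(e)+O(\sigma_k)=O(\sigma_k).$$

By (5.1), $\sigma_k=O(\delta_{k+1}^\alpha)$ for every $\alpha<1/2$. This proves (a).

At the vertices $x$ of the $k$th grid, $h_x(e)$ differs from $Te(x)$ by $O(\sigma_k)$. To prove (b), take $t'<t$, start at $x^k$ and apply (4.2) $\lfloor t'/\delta_k\rfloor$ times. For large $k$ the resulting path stays in $B(x,t)$. Let $k\to\infty$ and then $t'\to t$.

If $e\in E_{\mathcal P_1}$, then (5.2) and (5.3) hold for all $k\ge1$. As $\sum\delta_k\le2\delta$, summing (5.2) gives $\sum\omega_k(e)\le C(\omega(e)+c\delta\|e\|)$. Now (c) follows from (5.3).

Finally, under the assumption of (d), the heights increase to a limit $\bar M\le M+Cc\delta$. Hence $\max_QTe=\bar M\|e\|$. Applying this to $-e$ as well, we get (d). Q.E.D.

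THEOREM 2. *Let $n\ge3$ and $0<c<1$.*

(a) *Every separable Banach space is linearly isometric to a subspace of $C(Q)$ which is noncritical with rate $c$.*

(b) *For the space $C(\Delta)$, $\Delta$ the Cantor set, the isometry can be chosen to take locally constant functions to functions that are Hölder of every order below $1/2$.*

(c) *No nonzero subspace of $C(Q)$ is noncritical with a rate greater than $1$.*

PROOF. Let $\Delta$ be the Cantor set. Start with $\mathcal P_1=\{\Delta\}$ and cut one atom at a time, so that the diameters of the atoms tend to zero. Then $E_0$ is the space of locally constant functions, which is dense in $E$.

On a grid of mesh $\delta$ place at the vertex $x$ the two states $|x_1|\max_\Delta e$ and $|x_1|\max_\Delta(-e)$. Then $h_x=|x_1|\nu$, so this is a scheme of rate $1$ and height $1$.

Apply Proposition 3 with some $\bar c\in(c,1)$, taking $\delta$ so small that $\bar c/\bar M\ge c$. The map $T/\bar M$ is an isometry on $E_0$, and its range satisfies (1.1). It extends to an isometry on $E$, and (1.1) is preserved under uniform limits. This proves (b).

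Every separable Banach space embeds isometrically in $C(\Delta)$, because its dual unit ball with the weak$^*$ topology is a continuous image of $\Delta$ (Banach and Mazur [**2**]). This proves (a).

For (c), let a subspace have rate $c_1$. Apply (1.1) to $f$ and $-f$ at $x=0$ and let $t\to1$. We get $2c_1\|f\|\le\max f-\min f\le2\|f\|$. Q.E.D.

COROLLARY 2.1. *Let $0<\alpha\le1$, $\alpha\ne1/2$, and let $n\ge1$. An infinite dimensional noncritical space of $\alpha$-Hölder functions on $[-1,1]^n$ exists if and only if $n\ge3$ and $\alpha<1/2$.*

PROOF. Combine Theorem 2(b), Theorem 1 and Proposition 2.

**6. The approximation theorem.** A function $f\in C(Q)$ *obeys the maximum principle* if $\max_{\bar U}f=\max_{\partial U}f$ for every nonempty open $U\subset\operatorname{int}Q$.

THEOREM 3. *Let $n\ge3$. For a continuous map $F:Q\to R^m$ the following are equivalent.*

(i) *Every function $y\circ F$, $y\in R^m$, obeys the maximum principle.*

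(ii) *$F$ is a uniform limit of continuous noncritical maps, whose rates may tend to zero.*

(iii) *$F$ is such a limit of noncritical maps that are Hölder of every order below $1/2$.*

PROOF. Clearly (iii) implies (ii). If $H$ is noncritical and $y\ne0$, then $y\circ H$ has no interior local maximum. The maximum principle passes to uniform limits, so (ii) implies (i).

Assume (i). Take $\Delta=\{1,\dots,m\}$, partitioned into points. Then $E=R^m$, $\nu(y)=|y|_\infty$, and the states are exactly the linear functionals. Fix $0<\eta<1$, choose $\sigma>0$ with $\sigma(|F|^2+1)\le\eta$ on $Q$, and set

$$u_x=\langle F(x),\cdot\rangle+\sigma(|F(x)|^2+1)\nu,\qquad\beta=\sigma\eta^2/2.$$

Take a grid of mesh $\delta$ so fine that $|F(x)-F(x')|\le\eta$ and $|u_x-u_{x'}|\le\beta\nu$ whenever $|x-x'|_\infty\le\delta$. Let $\gamma$ be $\beta$ divided by the number of vertices. Place $u_x$ at each vertex $x$. We shall add further functionals to secure (4.2) with $c=\gamma/\delta$.

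For an interior vertex $x$, let $U$ be the component of $\{z\in Q\mid|F(z)-F(x)|<\eta\}$ containing $x$. The vertices of the closed cells meeting $\bar U$ form a connected subset $S$ of the grid, and $|F-F(x)|\le2\eta$ on $S$. There are two cases.

*Case 1: $U$ meets $\partial Q$.* Choose a simple path $x=z^0,\dots,z^q$ in $S$ ending on $\partial Q$. Place $u_x+t\gamma\nu$ at $z^t$ for $1\le t\le q$.

*Case 2: $U$ does not meet $\partial Q$.* Then $U$ is open in $R^n$ and $|F-F(x)|=\eta$ on $\partial U$. By (i) and the separation theorem, $F(x)$ is a finite convex combination $\sum\lambda_iF(w_i)$ with $w_i\in\partial U$. It follows that

$$\sum\lambda_i|F(w_i)|^2=|F(x)|^2+\eta^2,\qquad\text{so that}\qquad\sum\lambda_iu_{w_i}=u_x+2\beta\nu.$$

Let $x_i\in S$ be a vertex of a cell containing $w_i$. Then $\max_iu_{x_i}\ge u_x+\beta\nu$. This remains true after we discard the indices with $x_i=x$.

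For each remaining $i$ choose a simple path $x=z^0,\dots,z^q=x_i$ in $S$. Place $u_{x_i}-(q-t)\gamma\nu$ at $z^t$ for $0\le t<q$. Since $q\gamma\le\beta$, the maximum of the functionals just placed at $x$ is at least $u_x$.

Carry this out for every interior vertex. A functional at an interior vertex is now of one of two kinds. Either it is exceeded by $\gamma\nu$ by a functional at a neighbor, or it is the $u_x$ of Case 2 and is dominated by the maximum of functionals of the first kind. Hence the maxima satisfy (4.2) with $c\delta=\gamma$.

Each functional at a vertex $z$ has the form $\langle w,\cdot\rangle+\rho\nu$ with $|w-F(z)|\le4\eta$ and $0\le\rho\le2\eta$. The splitting rule therefore yields a scheme whose states $s$ at $z$ satisfy

$$|s(y)-\langle F(z),y\rangle|\le6\eta|y|.$$

Its spread is at most $13\eta|y|$, and $c\delta\le\eta$.

Apply Proposition 3 with all the partitions equal, and write $Ty=y\circ H$. By (a), (b) and Proposition 1, the map $H$ is noncritical and Hölder of every order below $1/2$. By (c), $|H-F|\le C\eta$ on $Q$. As $\eta$ was arbitrary, (iii) follows. Q.E.D.

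REMARK 6.1. The theorem applies, for instance, to any finite family of functions continuous on $Q$ and harmonic inside. It fails for $n\le2$: the zero map into $R^{n+1}$ satisfies (i), but by Theorem 1 it does not satisfy (ii). By Proposition 2, applied with $m=2n$, the Hölder order in (iii) cannot in general be raised above $1/2$.

**7. Application to surjection theorems and multiplier rules.** The Lipschitz assumption occurs in [**4**] in the scalarization formula, in the surjection test and in the multiplier rule (Proposition 8, Corollary 8.2 and Proposition 12 there). We record what our construction says about each. As in [**4**], $D_a^*F$ denotes the approximate coderivative.

PROPOSITION 4. *Let $n\ge3$ and $m>2n$. There is a noncritical map $F:Q\to R^m$, Hölder of every order below $1/2$, whose image has Hausdorff dimension at most $2n$ and hence no interior. At every $x\in\operatorname{int}Q$ there is $y\ne0$ with*

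$$0\in D_a^*F(x)(y)\setminus\partial_a(y\circ F)(x).$$

PROOF. Take as components the images, in Theorem 2(b), of $m$ linearly independent locally constant functions. The Hölder property bounds the dimension of $F(Q)$.

By [**4**, Corollary 8.1], a map with closed graph takes neighborhoods of $x$ to neighborhoods of $F(x)$ if $0\notin D_a^*F(x)(y)$ for all $y\ne0$. As $F(Q)$ has no interior, this condition fails at every $x$. On the other hand, $0\notin\partial_a(y\circ F)(x)$ for all $y\neq0$ by (0.1). Q.E.D.

PROPOSITION 5. *Let $n\ge3$ and $z\in\operatorname{int}Q$. There are $c>0$ and functions $f_0,\dots,f_{2n+1}$ on $Q$, Hölder of every order below $1/2$, such that $z$ solves the problem*

$$\text{minimize } f_0(x)\ \text{ subject to }\ f_i(x)=f_i(z),\quad i=1,\dots,2n+1,$$

*while for every $\lambda\in R^{2n+2}$ all approximate subgradients of $\sum\lambda_if_i$ on $\operatorname{int}Q$ have length at least $c|\lambda|$.*

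PROOF. Take $F$ from Proposition 4 with $m=2n+2$. For each $\alpha<1/2$, the set $F(Q)$ is covered by $O(r^{-n/\alpha})$ balls of radius $r$. So the union of the lines joining $F(z)$ to the other points of $F(Q)$ has Hausdorff dimension at most $2n+1$. Some line through $F(z)$ therefore meets $F(Q)$ nowhere else.

Choose linear coordinates whose zeroth axis is parallel to this line, and let the $f_i$ be the components of $F$. Every feasible $x$ satisfies $F(x)=F(z)$, so $z$ is a solution. The estimate is (0.1). Q.E.D.

For such data, then, the Lagrangian cannot be made nearly stationary by moving the point or the normalized multipliers.

Our examples satisfy the uniform condition (0.1), and so also the pointwise hypothesis of [**4**, Corollary 8.2] at every interior point. The upper bounds, however, use uniformity.

Problem 1. *Does Theorem 1 remain true under the sole assumption that $0\notin\partial_af(x)$ for all $x\in\Omega$ and all nonzero members $f$ of the space?*

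Problem 2. *For $n\ge3$, can an infinite dimensional subspace of $C(Q)$ be noncritical with rate exactly $1$?*
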